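# Comparing Spherical Sliced Fused Gromov Wasserstein Discrepancies across Concentrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical sliced fused Gromov Wasserstein (SSFG) averages a one-dimensional transport cost over the best von Mises-Fisher distribution of directions with a given concentration. Its variant PSSFG uses the power spherical distribution instead. Both move from uniform slicing to max-slicing as the concentration grows. We ask whether they do so monotonically. We first show that, up to scale and an arbitrarily small error, every nonnegative even continuous function on the sphere is the directional cost of two point clouds. This turns every linear inequality between such discrepancies into a question about mixtures of slicing distributions. SSFG is monotone, and this property characterizes von Mises-Fisher among concave tilts. For PSSFG the answer is arithmetic. Its value at concentration $\kappa$ is bounded by its values at all concentrations from $\kappa'>\kappa$ on, for all pairs of measures, if and only if $\kappa$ is an integer and $\kappa'$ is at least the largest eigenvalue of an explicit tridiagonal matrix. In fixed dimension this threshold is asymptotic to $(3+2\sqrt2)\kappa$.

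## 1 Introduction

Sliced discrepancies compare two probability measures through their one-dimensional projections, and they depend on how the directions are chosen. To regularize autoencoders, Nguyen, Nguyen, Ho, Pham and Bui [10] draw directions from a von Mises-Fisher (vMF) distribution, a mixture of vMF distributions, or a power spherical distribution [5], and then optimize the location. This gives SSFG, MSSFG and PSSFG. They prove that these tend to sliced fused Gromov Wasserstein (SFG) as the concentration $\kappa$ tends to zero, and to max-SFG as it tends to infinity. They tune $\kappa$ on a grid and use the power spherical distribution as a faster substitute for vMF.

The two limits suggest that a larger $\kappa$ always gives a larger discrepancy. However, they say nothing about two finite concentrations. A wider distribution can collect several good directions that a narrower one must choose between. We therefore ask: *for which $\kappa<\kappa'$ is the discrepancy at $\kappa$ bounded by the discrepancy at $\kappa'$ for every pair of measures?*

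To our knowledge, this question has not been studied. The bounds in [10] compare each discrepancy with SFG and max-SFG, and the mixture with its components. Recent sharp results [11, 18] compare sliced, max-sliced and ordinary Wasserstein distances, using pairs of measures whose directional costs have particular shapes. Our question requires knowing all possible shapes. In approximation theory, power spherical densities with integer $\kappa$ are the de la Vallée Poussin kernels [2]. On the circle, their means are known to increase in the sense of subordination when applied to convex univalent maps [13]. Directional costs have no such structure.

**Our contributions.**

**1.** We prove that multiples of directional costs are dense among the nonnegative even continuous functions. We deduce a formula for the optimal constant between any two spherical sliced discrepancies.

**2.** We prove that SSFG increases with $\kappa$, and find the optimal constants in both directions between any two concentrations. No other concave tilt of the uniform distribution is monotone.

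**3.** Our main result is the exact threshold for PSSFG. The proof identifies the deconvolution of one power spherical density by another as a Jacobi polynomial, and decides when its even part is nonnegative.

**4.** When both concentrations are integers, we give an exact finite criterion and show that the same threshold governs the answer up to a factor of six, with one exception. In particular, PSSFG can decrease along the grid used in [10].

**Organization.** Section 2 gives background. Section 3 states the results, and Section 4 applies them to the concentrations used in practice. Section 5 concludes. The proofs are in Appendix A.

**Notation:** Throughout, $d\ge2$ and $h=(d-1)/2$. We write $\sigma$ for the uniform probability on $\mathbb S^{d-1}$ and $e$ for a fixed unit vector. Under $\sigma$, the variable $e^\top\theta$ has density $w(t)\propto(1-t^2)^{h-1}$. The even part of a function is $g^{\rm ev}(t)=(g(t)+g(-t))/2$, and $(x)_s=\Gamma(x+s)/\Gamma(x)$. Measures $\mu,\nu$ on $\mathbb R^d$ have finite fourth moments, and $\theta\sharp\mu$ is the image of $\mu$ under $x\mapsto\theta^\top x$.

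## 2 Background

### 2.1 Spherical sliced fused Gromov Wasserstein

Fix $\beta\in[0,1]$. We use the squared ground cost, as in the experiments of [10].

**Definition 1.** The *profile* of $\mu$ and $\nu$ is
$$f_{\mu,\nu}(\theta)=\min\Big\{(1-\beta)\,\mathbb E(U-V)^2+\beta\,\mathbb E\big[(U-U')^2-(V-V')^2\big]^2\Big\}.\tag{1}$$
The minimum is over couplings $(U,V)$ of $\theta\sharp\mu$ and $\theta\sharp\nu$, and $(U',V')$ is an independent copy of $(U,V)$.

The profile is even and nonnegative. It is also continuous: lifting couplings to $\mathbb R^d$ shows that it is an infimum of polynomials of degree at most four with uniformly bounded coefficients.

**Definition 2.** A *kernel* is a continuous function $K:[-1,1]\to[0,\infty)$ with $\int Kw=1$. Its discrepancy is
$$D_K(\mu,\nu)=\max_{\epsilon\in\mathbb S^{d-1}}T_Kf_{\mu,\nu}(\epsilon),\qquad T_Kf(\epsilon)=\int K(\epsilon^\top\theta)f(\theta)\,d\sigma(\theta).$$
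Let $C(K,K')$ be the least $C$ such that $D_K\le C\,D_{K'}$ for all $\mu,\nu$. We write $K\preceq K'$ if $C(K,K')\le1$.

The constant kernel gives SFG. The discrepancies $\mathrm{SSFG}_\kappa$ and $\mathrm{PSSFG}_\kappa$ come respectively from
$$V_\kappa(t)=\frac{\exp(\kappa t)}{Z(\kappa)},\qquad K_\kappa(t)=\frac{(2h)_\kappa}{(h)_\kappa}\Big(\frac{1+t}2\Big)^\kappa,$$
where $Z(\kappa)=\int\exp(\kappa t)w(t)\,dt$.

### 2.2 Gegenbauer coefficients

Let $G_\ell$ be the orthogonal polynomials for $w$, normalized by $G_\ell(1)=1$, and put $\widehat K(\ell)=\int KG_\ell w$. The Funk–Hecke formula says that $T_K$ multiplies $G_\ell(e^\top\cdot)$ by $\widehat K(\ell)$. The spherical Laplacian $\Delta_{\mathbb S}$ multiplies the same function by $-\ell(\ell+d-2)$.

Rodrigues' formula and integration by parts give
$$\int gG_\ell w=\frac1{2^\ell(h)_\ell}\int g^{(\ell)}(t)(1-t^2)^\ell w(t)\,dt.$$
For $g=K_\kappa$ the boundary terms vanish, and a beta integral yields
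$$\widehat K_\kappa(\ell)=\prod_{i=0}^{\ell-1}\frac{\kappa-i}{\kappa+2h+i}.\tag{2}$$

## 3 Ordering spherical sliced discrepancies

### 3.1 Profiles and optimal constants

We first determine which shapes a profile can have.

**Theorem 1.** *Let $f\ge0$ be even and continuous on $\mathbb S^{d-1}$, and let $\eta>0$. There are $c>0$ and uniform measures $\mu,\nu$ on two centrally symmetric finite subsets of the unit ball, of equal size, such that*
$$\|c\,f_{\mu,\nu}-f\|_\infty\le\eta.$$
*For these measures, the sorted coupling is optimal in every direction.*

The proof is in Appendix A.1. It combines the singular functions of the Radon transform [4] with the linearization of one-dimensional transport, used for sliced distances in [12]. Sorting does not solve (1) in general [1]. The last assertion shows that all our counterexamples also apply to the sorting formula used in practice.

**Theorem 2.** *For any kernels $K,K'$ and any $\beta$, the following holds.*

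*(a) $C(K,K')$ is the least total mass of a nonnegative measure $\lambda$ on the sphere such that*
$$K^{\rm ev}(e^\top\theta)\le\int K'^{\,\rm ev}(\epsilon^\top\theta)\,d\lambda(\epsilon)\quad\text{for all }\theta.\tag{3}$$
*In particular, $C(K,K')\ge1$.*

*(b) $K\preceq K'$ if and only if some symmetric probability measure $\tau$ on $[-1,1]$ satisfies*
$$\widehat K(\ell)=\widehat{K'}(\ell)\int G_\ell\,d\tau\quad\text{for all even }\ell.\tag{4}$$
*In that case $|\widehat K(\ell)|\le|\widehat{K'}(\ell)|$ for all even $\ell$.*

The proof is in Appendix A.2. Given Theorem 1, it is the duality familiar from the comparison of statistical experiments [3, 17].

### 3.2 Von Mises-Fisher slicing

**Theorem 3.** *(a) Let $M(\kappa)=\cosh(\kappa)/Z(\kappa)$. For $0\le\kappa<\kappa'$,*
$$\mathrm{SSFG}_\kappa\le\mathrm{SSFG}_{\kappa'}\le\frac{M(\kappa')}{M(\kappa)}\,\mathrm{SSFG}_\kappa.$$
*Both constants are optimal. The first inequality is strict unless the profile is constant.*

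*(b) Let $\varphi:(-1,1]\to\mathbb R$ be continuous, concave, strictly increasing and $w$-integrable. The kernels proportional to $\exp(\kappa\varphi)$ increase with $\kappa>0$ in the order $\preceq$ if and only if $\varphi$ is affine.*

*(c) For each fixed $s\in\mathbb R$, the kernels proportional to $(1+\rho t)^s$ increase with $\rho\in[0,1)$ in the order $\preceq$.*

The proof is in Appendix A.3. Monotonicity follows from a maximum principle. This is the analytic counterpart of the classical fact, due to Reuter, that vMF is the exit law from a ball of Brownian motion with drift (see [9]).

At $\kappa=0$, part (a) gives the optimal form of the comparison with SFG in [10, Theorem 2(b)]. It also covers mixtures. The maximum over the locations separates, so $\mathrm{MSSFG}=\sum_i\alpha_i\,\mathrm{SSFG}_{\kappa_i}$, which is nondecreasing in each $\kappa_i$.

Part (c) concerns the Jones–Pewsey family [7]. The choice $s=1-d$ is the spherical Cauchy distribution, which is sampled by applying a Möbius map to a uniform direction [8]. Hence monotonicity is compatible with sampling without rejection.

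### 3.3 Power spherical slicing

Since $K_1^{\rm ev}\equiv1$, we have $\mathrm{PSSFG}_1=\mathrm{SFG}$ exactly. So PSSFG returns to its starting value at $\kappa=1$. One might expect it to be monotone from there on, or at least for large $\kappa$. In fact there is no interval on which it is monotone for all pairs of measures.

**Definition 3.** For an integer $n\ge1$, let $\kappa^*(n,d)$ be the largest eigenvalue of the symmetric tridiagonal $n\times n$ matrix $J$ with
$$J_{jj}=3j\quad(0\le j<n),\qquad J_{j-1,j}=\sqrt{j(2j+d-3)}\quad(1\le j<n).$$

**Theorem 4.** *Let $0<\kappa<\kappa'$.*

*(a) If $\kappa$ is not an integer, then $K_\kappa\not\preceq K_{\kappa'}$.*

*(b) If $\kappa=n$ is an integer and $\kappa'\ge\kappa^*(n,d)$, then $K_n\preceq K_{\kappa'}$.*

*(c) If $\kappa=n$ is an integer, $\kappa'$ is not an integer and $\kappa'<\kappa^*(n,d)$, then $K_n\not\preceq K_{\kappa'}$.*

*Consequently, the inequality*
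$$\mathrm{PSSFG}_\kappa(\mu,\nu)\le\inf_{\kappa''\ge\kappa'}\mathrm{PSSFG}_{\kappa''}(\mu,\nu)$$
*holds for all $\mu,\nu$ if and only if $\kappa$ is an integer and $\kappa'\ge\kappa^*(\kappa,d)$.*

The proof is in Appendix A.4. For example, $\kappa^*(1,d)=0$ and $\kappa^*(2,d)=(3+\sqrt{4d+5})/2$. The last diagonal entry and the row sums of $J$ give
$$3(n-1)\le\kappa^*(n,d)\le3(n-1)+2\sqrt{(n-1)(2n+d-5)}.\tag{5}$$
Testing $J$ on the indicator of its last $\lfloor\sqrt n\rfloor$ coordinates shows that the upper bound is asymptotically exact. Thus, as $n\to\infty$ and uniformly in $d$,
$$\kappa^*(n,d)=(1+o(1))\Big(3n+2\sqrt{n(2n+d)}\Big).$$
For fixed $d$, this is $(3+2\sqrt2+o(1))\,n$.

Only the finitely many integers $\kappa'$ between $n$ and $\kappa^*(n,d)$ remain. Our next result treats them.

**Theorem 5.** *Let $2\le n<m$ be integers.*

*(a) Define*
$$x_i=\frac{\binom{m-i}{n}}{\binom mn}\frac{(h)_i}{(2h+n)_i},\qquad s_i=\sum_{k=0}^i(-1)^k\binom ik x_{i+k}.$$
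*Then $K_n\preceq K_m$ if and only if $s_0,\dots,s_{\lfloor m/2\rfloor}$ are the moments of a probability measure on $[0,1/4]$.*

*(b) We have $K_2\preceq K_3$. For every other pair, $K_n\preceq K_m$ implies*
$$m\ge2n-1\quad\text{and}\quad m>\kappa^*(n,d)/6.$$

*(c) For fixed $n$ and $d\to\infty$, the factor $1/6$ in (b) can be replaced by $1-o(1)$.*

The proof is in Appendix A.5. In particular, $\mathrm{PSSFG}_n\le\mathrm{PSSFG}_{n+1}$ holds for all measures exactly when $n\le2$. Finally, we consider how far PSSFG can rise and fall.

**Theorem 6.** *(a) Let $N(\kappa)=(2h)_\kappa/(2(h)_\kappa)$. For $1\le\kappa<\kappa'$, we have $C(K_{\kappa'},K_\kappa)=N(\kappa')/N(\kappa)$. In particular, for $\kappa\ge1$,*
$$\mathrm{SFG}\le\mathrm{PSSFG}_\kappa\le N(\kappa)\,\mathrm{SFG},$$
*with optimal constants.*

*(b) Let $d\to\infty$ with $\kappa/(\kappa+d)\to a$ and $\kappa'/(\kappa'+d)\to b$, where $0<a<b<1$. Then*
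$$\liminf C(K_\kappa,K_{\kappa'})^2\ge\frac{(1-b^2)(1-a^2/b)}{(1-a^2)(1-a)}.$$

The proof is in Appendix A.6. Part (a) supplies the lower bound by SFG that is missing in [10]. For $\kappa=d/4$ and $\kappa'=d/3$, the right side of (b) is $525/512$. The decrease it guarantees is small, a little over one percent, but it does not vanish in high dimension.

## 4 The concentrations used in practice

The experiments in [10] use $d\in\{8,64\}$ and $\kappa\in\{1,5,10,50,100\}$.

**Identities:** At $\kappa=1$, PSSFG equals SFG, which agrees with the nearly equal scores reported there. With a common concentration for all components, MSSFG equals SSFG. Any difference between the two therefore comes from how they are estimated and optimized.

**Steps that never decrease PSSFG:** By (5) and Theorem 4(b), these include $5\to50$, $5\to100$ and $10\to100$ in both dimensions.

**Steps that can decrease PSSFG:** For $m=2n$, Theorem 5(a) and the Cauchy–Schwarz inequality show that $K_n\preceq K_m$ requires $s_ns_{n-2}/s_{n-1}^2\ge1$. Here $x_i=0$ for $n<i\le m$, and
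$$\frac{x_{n-1}}{x_n}=\frac{(n+1)(2h+2n-1)}{h+n-1},\qquad\frac{x_{n-2}}{x_{n-1}}=\frac{(n+2)(h+n-1)}{h+n-2}.$$
These formulas give the following values of $s_ns_{n-2}/s_{n-1}^2$, to two decimals.

| Step | $d=8$ | $d=64$ |
|---|---|---|
| $5\to10$ | 0.88 | 0.81 |
| $50\to100$ | 0.56 | 0.56 |

In all four cases, there are point clouds for which doubling the concentration strictly decreases PSSFG.

## 5 Conclusion

Inequalities between spherical sliced discrepancies reduce exactly to mixture relations between the even parts of their kernels. The vMF family is totally ordered. The power spherical family has the same endpoints, but a concentration is dominated by all sufficiently large ones only when it is an integer, and then exactly from $\kappa^*$ on. We have not found a closed form for the criterion at integers between $\kappa^*/6$ and $\kappa^*$, or the size of the largest possible decrease.

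---

# Supplement

## A Proofs

### A.1 Proof of Theorem 1

**Symmetric marginals.** For centered $U,V$, the objective in (1) equals a constant depending on the marginals minus
$$2(1-\beta)\,\mathbb EUV+4\beta\,\mathbb EU^2V^2+8\beta(\mathbb EUV)^2.$$
Suppose both marginals are symmetric. The monotone coupling maximizes $\mathbb EUV$, and by symmetry also $|\mathbb EUV|$. It couples $U^2$ and $V^2$ monotonically, so it maximizes $\mathbb EU^2V^2$ as well. Hence it is optimal. For $\beta=1$, this is the one-dimensional case of an observation on rotation-invariant measures in [15].

**Prescribing the slices.** By the Stone–Weierstrass theorem applied to $\sqrt f$, there is an even polynomial $p$ with $|p^2-f|\le\eta/3$ on the sphere. Multiplying its terms by powers of $|\theta|^2$, we may assume that $p$ is homogeneous of even degree $k\ge2$.

Let $X$ have the uniform law $\mu_0$ on the unit ball. Each $\theta^\top X$ has the density $g(t)\propto(1-t^2)^h$. Let $\pi_k$ be the monic orthogonal polynomial of degree $k$ for $g$. Let $\mathcal V_k$ be the space of polynomials of degree at most $k$ that are orthogonal in $L^2(\mu_0)$ to all polynomials of degree less than $k$. Its elements are even, because $Q(x)-Q(-x)$ lies in $\mathcal V_k$ and has degree less than $k$.

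The map sending $Q\in\mathcal V_k$ to the homogeneous polynomial $\theta\mapsto\mathbb E[Q(X)(\theta^\top X)^k]$ is injective, since the powers $(\theta^\top x)^k$ span the homogeneous polynomials of degree $k$. By counting dimensions it is bijective. Choose $Q$ with image $p\int\pi_k^2g$.

Given $\theta^\top X=t$, we have $X=t\theta+\sqrt{1-t^2}\,Y$, with $Y$ uniform on the unit ball of $\theta^\perp$. The odd moments of $Y$ vanish, so $\mathbb E[Q(X)\mid\theta^\top X=t]$ is a polynomial of degree at most $k$. It is orthogonal to all lower degrees, and therefore equals $p(\theta)\pi_k(t)$.

For small $s$, the measure $\nu_s=(1+sQ)\mu_0$ is thus a symmetric probability measure whose slices have densities $(1+sp(\theta)\pi_k)g$. Consequently,
$$f_{\mu_0,\nu_s}(\theta)=\Phi(sp(\theta)),$$
where $\Phi(r)$ is the cost (1) between $g$ and $(1+r\pi_k)g$.

**Linearization.** Let $F$ be the distribution function of $g$. Put $H(t)=\int_{-1}^t\pi_kg$ and $B=\max_{[-1,1]}|\pi_k|$. The monotone map from $(1+r\pi_k)g$ to $g$ is $S_r=F^{-1}(F+rH)$.

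We have $|H|\le B\min(F,1-F)$. Also $\min(F,1-F)\le g$, because $g$ is even and nonincreasing in $|t|$. For $|r|B\le1/2$, it follows that $g(S_r)\ge\frac12\min(F,1-F)$, and so
$$|\partial_rS_r|=|H|/g(S_r)\le2B.$$
Thus $(S_r(t)-t)/r$ converges boundedly to $v(t)=H(t)/g(t)$ as $r\to0$. For independent $T,T'$ with density $g$, dominated convergence gives
$$\frac{\Phi(r)}{r^2}\to A:=(1-\beta)\,\mathbb Ev(T)^2+4\beta\,\mathbb E\big[(T-T')^2(v(T)-v(T'))^2\big].$$
The function $v$ is continuous, odd and not identically zero, so $A>0$. Hence $f_{\mu_0,\nu_s}/(As^2)\to p^2$ uniformly. Fix $s$ for which the error is at most $\eta/3$, and put $c=1/(As^2)$.

**Point clouds.** The integrands in (1) are Lipschitz on $[-1,1]^4$. By gluing couplings, replacing the measures by others in the unit ball changes the profile, uniformly in $\theta$, by at most a constant times the sum of the $W_1$ errors. Symmetrized empirical measures of $\mu_0$ and $\nu_s$ converge in $W_1$. Sufficiently large samples of equal size therefore complete the proof. ∎

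### A.2 Proof of Theorem 2

(a) By Theorem 1 and rotation invariance, $C(K,K')\le C$ if and only if
$$T_Kf(e)\le C\max_\epsilon T_{K'}f(\epsilon)\tag{6}$$
for every even continuous $f\ge0$. If (3) holds with mass $C$, integrating it against $f$ gives (6).

Conversely, assume (6). For an even continuous probability density $f$ and a probability measure $\lambda$, put
$$\Psi(f,\lambda)=T_Kf(e)-C\int T_{K'}f\,d\lambda.$$
This is affine and continuous in each variable, and $\lambda$ ranges over a weakly compact convex set. The minimax theorem [14] gives
$$\min_\lambda\sup_f\Psi=\sup_f\min_\lambda\Psi\le0.$$
For a minimizer $\lambda$, the measure $C\lambda$ satisfies (3), because both sides of (3) are even and continuous. Integrating (3) over $\theta$ shows that every feasible mass is at least one.

(b) When the mass is one, the two sides of (3) have the same integral, so they are equal. Integrating against $G_\ell(e^\top\theta)$ gives (4), with $\tau$ the symmetrized law of $e^\top\epsilon$ under $\lambda$.

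Conversely, lift $\tau$ to a measure $\lambda$ invariant under the orthogonal maps fixing $e$. The two sides of (3) are then even continuous functions of $e^\top\theta$ with the same Gegenbauer coefficients, so they coincide. The last assertion follows from $|G_\ell|\le1$. ∎

We record one consequence. Suppose that, for all $t$,
$$\frac{K^{\rm ev}(t)}{K^{\rm ev}(1)}\le\frac{K'^{\,\rm ev}(t)}{K'^{\,\rm ev}(1)}\le1.\quad\text{Then}\quad C(K,K')=\frac{K^{\rm ev}(1)}{K'^{\,\rm ev}(1)}.\tag{7}$$
Indeed, this multiple of $\delta_e$ satisfies (3), and evaluating (3) at $\theta=e$ shows that no smaller mass does.

### A.3 Proof of Theorem 3

We use the strong maximum principle [6, Theorem 3.5]. It states that a solution of a uniformly elliptic linear equation with bounded coefficients and no zeroth-order term, on a connected domain, is constant if it attains its maximum in the interior.

(a) Let $f$ be the profile. For $x\in\mathbb R^d$, define
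$$u(x)=\int\exp(x^\top\theta)f(\theta)\,d\sigma,\qquad z(x)=\int\exp(x^\top\theta)\,d\sigma,\qquad v=u/z.$$
Then $\mathrm{SSFG}_\kappa=\max_{|x|=\kappa}v(x)$. Since $|\theta|=1$, we have $\Delta u=u$ and $\Delta z=z$. Therefore
$$\Delta v+2\nabla\log z\cdot\nabla v=0.$$
On the ball of radius $\kappa'$, the maximum principle gives $\mathrm{SSFG}_\kappa<\mathrm{SSFG}_{\kappa'}$ unless $v$ equals a constant $c$. In that case the Laplace transform of $(f-c)\sigma$ vanishes on a ball, so $f\equiv c$ and equality holds. The constant one is optimal by Theorem 2(a).

For $|t|\le1$, the ratio $V_\kappa^{\rm ev}(t)/V_\kappa^{\rm ev}(1)=\cosh(\kappa t)/\cosh\kappa$ is at most one and nonincreasing in $\kappa$. Hence (7) gives the second inequality and its optimality.

(b) The affine case is part (a). Suppose $\varphi$ is not affine. Then $\varphi^{\rm ev}$ is not constant, since otherwise $\varphi$ would be both concave and convex. Being even and concave, $\varphi^{\rm ev}$ is nonincreasing in $|t|$. As $G_2(t)=(dt^2-1)/(d-1)$, we obtain
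$$\int\varphi G_2w=\int\big(\varphi^{\rm ev}(t)-\varphi^{\rm ev}(d^{-1/2})\big)G_2(t)w(t)\,dt<0.$$
By dominated convergence, $\kappa^{-1}\int\exp(\kappa\varphi)G_2w$ tends to this negative number as $\kappa\to0$. So the second Gegenbauer coefficient of the kernel is negative for small $\kappa$.

As $\kappa\to\infty$, the distribution concentrates at $t=1$ and this coefficient tends to one. It therefore vanishes at some concentration after being nonzero at a smaller one. By Theorem 2(b), the family is not increasing.

(c) Let $E=x\cdot\nabla$. For $|x|<1$, the function $(1+x^\top\theta)^s$ is annihilated by
$$L=\Delta-(s-1-E)(s-E),$$
because both terms give $s(s-1)(1+x^\top\theta)^{s-2}$. The principal part of $L$ has matrix $I-xx^\top$, which is uniformly positive on each smaller ball. Define $u,z,v$ as in (a), with this function in place of the exponential. Then $L(zv)=0$. Since $Lz=0$, this equation for $v$ has no zeroth-order term, and the maximum principle applies. ∎

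### A.4 Proof of Theorem 4

**Part (a).** If $\kappa$ is not an integer, then $\widehat K_\kappa(\ell)\ne0$ for all $\ell$ by (2). If $\kappa'$ is an integer, then $\widehat K_{\kappa'}(\ell)=0$ for $\ell>\kappa'$, and Theorem 2(b) applies. Otherwise, $|\widehat K_\kappa(\ell)/\widehat K_{\kappa'}(\ell)|$ is a product of nonzero factors. For $i>\kappa'$, the $i$-th factor is
$$\frac{i-\kappa}{i-\kappa'}\cdot\frac{\kappa'+2h+i}{\kappa+2h+i}\ge1+\frac{\kappa'-\kappa}{i}.$$
The product tends to infinity, and Theorem 2(b) applies again.

For parts (b) and (c), let $\kappa=n$ be an integer and write $m=\kappa'>n$, which need not be an integer. Let $P$ be the polynomial of degree $n$ with Gegenbauer coefficients
$$r_\ell:=\int PG_\ell w=\frac{\widehat K_n(\ell)}{\widehat K_m(\ell)}\qquad(0\le\ell\le n),\tag{8}$$
and put $r_\ell=0$ for $\ell>n$. Then $\int Pw=1$, and $P$ has positive leading coefficient. The signed measure $P^{\rm ev}w\,dt$ satisfies (4). The next three lemmas decide when it is nonnegative.

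**Lemma 1.** *$P$ is a positive multiple of the Jacobi polynomial $P_n^{(m-n+h,\,h-1)}$.*

*Proof.* Formula (2) gives the recursion, familiar for de la Vallée Poussin means [2],
$$\widehat K_{m-1}(\ell)=\Big(1-\frac{\ell(\ell+d-2)}{m(m+d-2)}\Big)\widehat K_m(\ell).$$
Iterate it and use (8). For each integer $0\le k<n$, we obtain a polynomial $R_k$ of degree $k$ such that
$$T_{K_{m-k}}\big[P(e^\top\cdot)\big]=R_k(\Delta_{\mathbb S})\big[K_n(e^\top\cdot)\big].$$
The function $K_n(e^\top\theta)$ is proportional to $|\theta+e|^{2n}$, so it vanishes to order $2n$ at $-e$. The differential operator has order $2k<2n$. Evaluating at $-e$ therefore gives
$$\int(1-t)^{m-k}P(t)w(t)\,dt=0\qquad(0\le k<n).$$
Thus $P$ is orthogonal to all polynomials of degree less than $n$ for the weight
$$(1-t)^{m-n+1}w(t)\propto(1-t)^{m-n+h}(1+t)^{h-1}.$$
This characterizes the Jacobi polynomial. ∎

**Lemma 2.** *Let $I$ be an open interval symmetric about zero. Let $Q$ be a polynomial with positive leading coefficient whose zeros are all simple and lie in $I$. Suppose that $u=\omega Q$, with $\omega>0$, solves $u''+qu=0$ on $I$, where $q$ is continuous and $q(-t)>q(t)$ for $t>0$. Then $Q^{\rm ev}\ge0$ on $I$ if and only if $Q$ has no positive zero.*

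*Proof.* If all zeros are nonpositive, factoring $Q$ gives $|Q(-t)|\le Q(t)$ for $t\ge0$.

Now suppose that the largest zero $z$ is positive. If it is the only nonnegative zero, then $Q^{\rm ev}(0)=Q(0)<0$. Otherwise, let $z'\ge0$ be the next zero, so that $Q<0$ on $(z',z)$. The function $u(-t)$ solves the equation with coefficient $q(-t)$, which is strictly larger on this interval. By Sturm's comparison theorem, it vanishes at some $t_0\in(z',z)$. Hence $Q^{\rm ev}(t_0)=Q(t_0)/2<0$. ∎

Lemma 2 applies to $P$ on $(-1,1)$. Indeed, put $a=m-n+h$ and $b=h-1$. By [16, (4.24.1)], the function $(1-t)^{(a+1)/2}(1+t)^{(b+1)/2}P(t)$ solves $u''+qu=0$ with
$$q(t)=\frac{1-a^2}{4(1-t)^2}+\frac{1-b^2}{4(1+t)^2}+\frac{n(n+a+b+1)+(a+1)(b+1)/2}{1-t^2}.$$
Since $a>h\ge|b|$, for $0<t<1$ we have
$$q(-t)-q(t)=\frac{a^2-b^2}4\big[(1-t)^{-2}-(1+t)^{-2}\big]>0.$$

**Lemma 3.** *$P$ has no positive zero if and only if $m\ge\kappa^*(n,d)$.*

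*Proof.* The hypergeometric form of the Jacobi polynomials gives
$$\chi_n(m):=2^nn!\,P_n^{(m-n+h,h-1)}(0)=(-2)^n(h)_n\,{}_2F_1\big(-n,m+2h;h;\tfrac12\big).$$
As a function of $m$, this is a shifted Meixner polynomial. We derive its classical recurrence. Expanding the series and summing first over $n$ gives
$$\Xi(z):=\sum_{n\ge0}\chi_n(m)\frac{z^n}{n!}=(1+2z)^{m+h}(1+z)^{-m-2h}.$$
Hence $(1+z)(1+2z)\,\Xi'=(m-2hz)\,\Xi$. Comparing coefficients yields $\chi_0=1$, $\chi_1=m$ and
$$\chi_{j+1}=(m-3j)\chi_j-j(2j+d-3)\chi_{j-1}.$$
Therefore $\chi_n(m)=\det(mI-J)$, whose largest root is $\kappa^*=\kappa^*(n,d)$.

Let $\zeta(m)$ be the largest zero of $P_n^{(m-n+h,h-1)}$. It is defined and continuous for $m>n-h-1$, a range that contains $\kappa^*$ by (5). The zeros of a Jacobi polynomial decrease strictly with its first parameter [16, Theorem 6.21.1], so $\zeta$ is strictly decreasing.

Since $\chi_n(\kappa^*)=0$, we have $\zeta(\kappa^*)\ge0$. Hence $\zeta(m)>0$ for $m<\kappa^*$. For $m>\kappa^*$ we have $\chi_n(m)\ne0$, so $\zeta(m)\ne0$. As $m\to\infty$, (2) and (8) give $P\to K_n$, and so $\zeta(m)\to-1$. By continuity, $\zeta\le0$ on $[\kappa^*,\infty)$. ∎

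**Parts (b) and (c).** The three lemmas show that $P^{\rm ev}\ge0$ on $[-1,1]$ exactly when $m\ge\kappa^*(n,d)$. In that case $\tau=P^{\rm ev}w\,dt$ is a probability measure satisfying (4), which proves (b).

If $m$ is not an integer, no $\widehat K_m(\ell)$ vanishes. Then (4) determines all moments of the symmetric measure $\tau$ and forces $\tau=P^{\rm ev}w\,dt$. This proves (c). The final assertion follows because every nonempty interval $[\kappa',\kappa^*)$ contains a non-integer. ∎

### A.5 Proof of Theorem 5

For an integer $m>n$, the coefficient $\widehat K_m(\ell)$ is nonzero exactly when $\ell\le m$. By Theorem 2(b), $K_n\preceq K_m$ if and only if some symmetric probability measure $\tau$ on $[-1,1]$ satisfies
$$\int p\,d\tau=\int pPw\quad\text{for all even polynomials }p\text{ of degree at most }m.\tag{9}$$

(a) Put $x=(1-t)/2$. By Lemma 1 and Rodrigues' formula, $Pw$ is proportional to
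$$x^{-(m-n+1)}\frac{d^n}{dx^n}\big[x^{m+h}(1-x)^{n+h-1}\big].$$
Integrate against $x^i$, for $0\le i\le m$, by parts $n$ times. The boundary terms vanish, and the result is proportional to $\binom{m-i}n\mathrm B(i+h,n+h)$. Normalizing at $i=0$ gives $\int x^iPw=x_i$. Since $(1-t^2)/4=x(1-x)$, we obtain
$$s_i=\int\Big(\frac{1-t^2}4\Big)^iP(t)w(t)\,dt.$$
The criterion is now (9) written in the variable $(1-t^2)/4$.

(b) By (2), $r_\ell=q_0\cdots q_{\ell-1}$ for $\ell\le m$, where
$$q_i=\frac{n-i}{m-i}\cdot\frac{m+2h+i}{n+2h+i}.$$
Both factors decrease in $i$ for $0\le i\le n$, and $q_0<1$. In particular,
$$n(n-1)/m^2\le r_2<1.$$
For $(n,m)=(2,3)$, the only condition on the probability measure $\tau$ is $\int G_2\,d\tau=r_2$. A mixture of $w\,dt$ and $(\delta_1+\delta_{-1})/2$ satisfies it.

Now assume (9) for another pair. Suppose first that $m\le2n-2$. The polynomial $p=(1-t^2)^{m-n+1}$ has degree at most $m$. It equals $(1-t)^{m-n+1}$ times a polynomial of degree less than $n$, so $\int pPw=0$ by Lemma 1. Then $\tau$ is supported on $\{-1,1\}$, which forces $r_2=1$. This contradiction shows that $m\ge2n-1$. Having excluded $(2,3)$, we also have $m\ge4$.

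If $n\le3$, then $r_4=0$. If $n\ge4$, then
$$0\le\frac{r_4}{r_2^2}\le\frac{q_2}{q_0}\le\frac{1-2/n}{1-2/m}\le1-\frac1n.$$
Next we use the identity
$$G_2^2=\frac{2(d+4)+4(d^2-4)G_2+d^2(d+1)G_4}{(d-1)(d+2)(d+4)},$$
which follows from $G_4(t)=\big[(d+2)(d+4)t^4-6(d+2)t^2+3\big]/(d^2-1)$. Integrating it against $\tau$ and applying Jensen's inequality gives
$$r_2^2\le\frac2{d^2}+\frac{4r_2}d+\Big(1-\frac1n\Big)r_2^2.$$
Thus $dr_2\le4n+\frac12\le17n/4$, and so $d(n-1)\le17m^2/4$. Together with $n-1<m/2$ and (5), this gives
$$\kappa^*(n,d)\le\big(\tfrac32+\sqrt{19}\big)m<6m.$$

(c) Let $\mathrm{He}_\ell$ be the monic Hermite polynomials for the standard Gaussian measure $\gamma$. As $d\to\infty$, the matrix $J/\sqrt d$ tends to the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt j$, whose characteristic polynomial is $\mathrm{He}_n$. So $\kappa^*/\sqrt d\to c^*$, the largest zero of $\mathrm{He}_n$.

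If (c) failed, part (b) would give a sequence satisfying (9) with $d\to\infty$ and $m/\sqrt d\to c\in(0,c^*)$. Along it, for $\ell\le n$,
$$d^{\ell/2}G_\ell(y/\sqrt d)\to\mathrm{He}_\ell(y),\qquad d^\ell\!\int G_\ell^2w\to\ell!,\qquad d^{\ell/2}r_\ell\to\frac{n!}{(n-\ell)!\,c^\ell}.$$
Hence, coefficient by coefficient,
$$P(y/\sqrt d)\to\sum_{\ell=0}^n\binom n\ell c^{-\ell}\mathrm{He}_\ell(y)=c^{-n}\mathrm{He}_n(y+c)=:Q(y).$$
Fix a polynomial $p$ and apply (9) to the even part of $p(\sqrt d\,t)^2$, which is allowed once $m$ is large. In the limit, $\int p^2Q^{\rm ev}d\gamma\ge0$. Polynomials are dense in $L^2((1+|Q^{\rm ev}|)\gamma)$, so $Q^{\rm ev}\ge0$.

On the other hand, $\exp(-(y+c)^2/4)\,Q(y)$ solves $u''+qu=0$ with $q(y)=n+\frac12-(y+c)^2/4$. Here $q(-y)>q(y)$ for $y>0$, and $Q$ has the positive zero $c^*-c$. This contradicts Lemma 2. ∎

### A.6 Proof of Theorem 6

(a) We have $K_\kappa^{\rm ev}(1)=N(\kappa)$ and
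$$\frac{K_\kappa^{\rm ev}(t)}{N(\kappa)}=\Big(\frac{1+t}2\Big)^\kappa+\Big(\frac{1-t}2\Big)^\kappa.$$
This is nonincreasing in $\kappa$ and equals one at $\kappa=1$, so (7) applies. Note that $N(1)=1$. The lower bound holds because the average of $T_Kf$ over all locations is $\int f\,d\sigma$. It is optimal by Theorem 2(a).

(b) Under the power spherical law with location $e$ and concentration $\kappa$, the variable $(1+e^\top\theta)/2$ has law $\mathrm{Beta}(h+\kappa,h)$. Put $a_d=\kappa/(\kappa+2h)$ and $b_d=\kappa'/(\kappa'+2h)$. The central limit theorem for beta variables gives
$$\sqrt d\,(e^\top\theta-a_d)\Rightarrow\mathcal N(0,v),\qquad v=(1-a^2)(1-a).$$
For $\eta>0$, take the even function
$$f(\theta)=\exp\Big(-\frac{d\,(|e^\top\theta|-a_d)^2}{2\eta}\Big).$$
Then $T_{K_\kappa}f(e)\to(1+v/\eta)^{-1/2}$.

Let $\epsilon_d$ maximize $T_{K_{\kappa'}}f$. By evenness we may assume that $\rho_d=e^\top\epsilon_d\ge0$. It suffices to consider subsequences along which $\rho_d$ converges to some $\rho$. Under the law with location $\epsilon_d$ and concentration $\kappa'$,
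$$e^\top\theta=\rho_dT+\sqrt{(1-\rho_d^2)(1-T^2)}\;U,$$
where $T=\epsilon_d^\top\theta$ and $U$ is one coordinate of an independent uniform point of $\mathbb S^{d-2}$. Therefore
$$\sqrt d\,(e^\top\theta-\rho_db_d)\Rightarrow\mathcal N\big(0,(1-b^2)(1-\rho^2b)\big).$$

If $\rho b\ne a$, the expectation of $f$ tends to zero. If $\rho b=a$, the limiting variance is $v'=(1-b^2)(1-a^2/b)$, and $e^\top\theta>0$ with probability tending to one. The translates of $\exp(-y^2/(2\eta))$ are uniformly bounded and Lipschitz, so their expectations converge uniformly in the translation. Under a centered Gaussian, the centered translate has the largest expectation. In both cases,
$$\limsup\max_\epsilon T_{K_{\kappa'}}f(\epsilon)\le(1+v'/\eta)^{-1/2}.$$
By (6), $\liminf C(K_\kappa,K_{\kappa'})^2\ge(\eta+v')/(\eta+v)$. Letting $\eta\to0$ completes the proof. ∎
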